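\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{The Range of Polynomial Local Scales for Shape and Periodicity
in the Drift of a Diffusion without Uniform Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodically ergodic diffusion is observed on $[0,n]$. Its drift contains a
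smooth, non-degenerate signal with unknown scalar shape parameter $\vartheta$ and
unknown periodicity $T$. For volatility bounded away from zero, Holbach proved
Local Asymptotic Normality (LAN) with local scale $(n^{-1/2},n^{-3/2})$. We require
only that the inverse squared volatility be locally integrable along the path, and
show that the possible local scales $(n^{-\alpha},n^{-\beta})$ are then exactly
those with $\alpha\ge1/2$ and $\beta\ge3/2$. If the critical points of the signal
are non-degenerate, there is the further restriction $\beta\ge1+\alpha/2$, and
equality occurs for every $\alpha>1$. The examples are strictly positive diffusions
with power volatility. Their exponents are given by a principal eigenvalue which
varies continuously with the noise level. For these models we determine when LAN
with the usual scale holds, and we construct an estimator which attains the local
scale uniformly on a compact parameter set.
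\end{abstract}

{\small\textbf{Keywords:} local asymptotic normality, periodic diffusion, CKLS
model, Hellinger affinity, principal eigenvalue}

\section{Introduction}

Let $\xi$ be a real-valued solution of
\begin{equation}\label{sde}
 d\xi_t=[S_\vartheta(t/T)+b(\xi_t)]\,dt+\sigma(\xi_t)\,dW_t,\quad t\in[0,\infty),
\end{equation}
where $W$ is a Brownian motion, $b$ and $\sigma$ are known, and $S_\vartheta$ is a
smooth $1$-periodic signal. The shape $\vartheta$ and the periodicity $T$ are to be
estimated from the path on $[0,n]$. For a signal in white noise, the rate
$n^{-3/2}$ for $T$ goes back to Ibragimov and Khasminskii (\cite{IK}) and, under
unknown shape, to Golubev (\cite{Gol}); see \cite{Serra} for a recent
semiparametric treatment. For periodically ergodic diffusions, H\"opfner and
Kutoyants proved LAN in $\vartheta$ with scale $n^{-1/2}$ (\cite{HK1}) and in $T$
with scale $n^{-3/2}$ (\cite{HK3}). Holbach (\cite{Hol}) proved joint LAN for
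$\sigma$ bounded away from zero, and later obtained the same scale for systems with
internal variables (\cite{Hol2}). In this line of work, faster rates come from
discontinuities of the signal (\cite{HK2}, \cite{HK3}). Vanishing volatility is
well understood for the standard time homogeneous models. The level of a square
root diffusion can be estimated faster than $n^{-1/2}$ at and below the Feller
boundary (\cite{Ov}, \cite{BK}). By contrast, for the CKLS volatility
$\sigma_0x^\varrho$ (\cite{CKLS}) with $1/2<\varrho<1$, Ning and Shimizu
(\cite{NS}) obtain LAN at the usual rate, even from high-frequency samples.

We ask how far the scale $(n^{-1/2},n^{-3/2})$ can be improved if smoothness and
ergodicity are kept and only the lower bound on $\sigma$ is relaxed. A change of
$T$ by $h$ shifts the phase at time $n$ by an amount of order $nh$, so one might
expect the two scales always to differ by a factor $n$. This is false: every pair
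$(n^{-\alpha},n^{-\beta})$ with $\alpha\ge1/2$ and $\beta\ge3/2$ occurs, and no
other pair of powers does (Theorem \ref{range}). The basic example is
\[
 d\xi_t=[\vartheta+\sin^2(\pi t/T)-\xi_t]\,dt+\sigma_0|\xi_t|^{5/6}\,dW_t
 \qquad\text{at }\vartheta=0.
\]
This process is ergodic and never reaches zero. Near a zero of the signal, however,
the equation is asymptotically self-similar, and the process descends to the level
$r^3$ with probability of order $r^\gamma$. The exponent $\gamma$ is a principal
eigenvalue and takes every positive value as $\sigma_0$ varies. For $\gamma<2$
these rare descents dominate the experiment, and the local scale is
$(n^{-2/\gamma},n^{-1-1/\gamma})$. Thus more noise leads to faster rates, and for
$\gamma<1$ the shape is estimated more precisely than the periodicity. Our main
technical result is a two-sided estimate of the Hellinger affinity in a family of
such models (Theorem \ref{hell}). It yields matching upper and lower bounds for
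estimators (Theorem \ref{rates}) and shows where LAN breaks down (Theorem
\ref{lan}).

\section{Precise Setting and Results}

Let $\Theta\subset\R$ be an open interval. We abbreviate $\zeta=(\vartheta,T)$ and
$\tilde\zeta=(\tilde\vartheta,\tilde T)$. The law of \eqref{sde} with a fixed
starting point $\xi_0$ is $\P^\zeta$, its transition kernels are $P_{s,t}$, and
$\cF_n$ is generated by the path up to time $n$. At a reference point $\zeta$ we
use the following hypotheses.
\begin{itemize}
\item[(H1)] For all parameters, starting times and starting points, \eqref{sde}
 has a unique strong solution.
\item[(H2$'$)] $\int_0^t\sigma^{-2}(\xi_s)\,ds<\infty$ for all $t$,
 $\P^\zeta$-almost surely.
\item[(H3)] Under $\P^\zeta$ the chain $(\xi_{kT})_{k\in\N_0}$ is positive Harris
 recurrent, with invariant law $\mu$.
\item[(S)] $(\vartheta,s)\mapsto S_\vartheta(s)$ is in $C^2_b(\Theta\times\R)$ and
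 $1$-periodic in $s$. At the reference point, the functions
 $\partial_\vartheta S_\vartheta$ and $S_\vartheta'$ are linearly independent.
\end{itemize}
Condition (S) implies the smoothness assumptions of \cite{Hol} (see Remark 2.1
there), while (H2$'$) replaces the assumption (H2) of that paper, namely that
$\sigma$ is bounded away from zero.

We say that LAN holds with a sequence of $2\times2$ matrices $\delta_n\to0$ if, for
bounded $(h_n)$, the log-likelihood ratio of $\zeta+\delta_nh_n$ to $\zeta$ on
$\cF_n$ equals $h_n^\top\Delta_n-\frac12h_n^\top Fh_n+o_{\P^\zeta}(1)$, where $F$
is positive definite and $\Delta_n\to\cN(0,F)$ in law. Under (H1)--(H3) and (S),
Theorem 2.3 of \cite{Hol} gives LAN with $\delta_n=\diag(n^{-1/2},n^{-3/2})$ and
\begin{equation}\label{fisher}
 \Delta_n=\delta_n\int_0^n\frac{\nabla_\zeta[S_\vartheta(t/T)]}{\sigma(\xi_t)}\,dW_t,
 \qquad
 F=\int_0^1\nu\left[\binom{\partial_\vartheta S_\vartheta}{-tT^{-2}S_\vartheta'}
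 \binom{\partial_\vartheta S_\vartheta}{-tT^{-2}S_\vartheta'}^{\!\top}\right]dt,
\end{equation}
where $\nu(ds)=\mu P_{0,sT}(\sigma^{-2})\,ds$ on $(0,1)$.

We need a notion of scale which does not presuppose LAN. Let
$A_n(\zeta,\tilde\zeta)=\int(d\P^\zeta\,d\P^{\tilde\zeta})^{1/2}$ be the Hellinger
affinity on $\cF_n$. A pair $(\alpha_n,\beta_n)$ of positive null sequences is a
\emph{local scale} at $\zeta$ if, for every sequence
$\zeta_n=(\vartheta_n,T_n)\to\zeta$,
\[
 A_n(\zeta,\zeta_n)\to
 \begin{cases}
 1&\text{if }|\vartheta_n-\vartheta|/\alpha_n+|T_n-T|/\beta_n\to0,\\
 0&\text{if }|\vartheta_n-\vartheta|/\alpha_n+|T_n-T|/\beta_n\to\infty.
 \end{cases}
\]
So no test detects alternatives below this scale, and alternatives above it are
detected with vanishing error probabilities. A local scale is unique up to bounded
factors.

\begin{thm}[Range of local scales]\label{range}
a) Assume (H1), (H2$'$), (H3) and (S). If $(n^{-\alpha},n^{-\beta})$ is a local
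scale at $\zeta$, then $\alpha\ge1/2$ and $\beta\ge3/2$. If in addition
$S_\vartheta'$ and $S_\vartheta''$ have no common zero, then
$\beta\ge1+\alpha/2$.

b) For all $\alpha\ge1/2$ and $\beta\ge3/2$ there are a model and a point at which
(H1), (H2$'$), (H3) and (S) hold and $(n^{-\alpha},n^{-\beta})$ is a local scale.
If $\alpha>1$ and $\beta=1+\alpha/2$, the signal can be taken to be
$S_\vartheta(s)=\vartheta+\sin^2(\pi s)$.
\end{thm}

The models in b) come from one family. Fix real numbers $\kappa\ge2$,
$m\in\{0\}\cup[2,\kappa]$, $\sigma_0>0$ and $\xi_0>0$. With $\Theta=(-1,1)$ and
\[
 j=\kappa-m,\qquad q=\kappa+1,\qquad \varrho=1-\frac1{2q},
\]
we consider
\begin{equation}\label{model}
 S_\vartheta(s)=|\sin\pi s|^\kappa+\vartheta\,|\sin\pi s|^m,\qquad b(x)=-x,\qquad
 \sigma(x)=\sigma_0|x|^\varrho,
\end{equation}
where $|\sin\pi s|^0=1$. Reference points are taken from
$K=[0,\frac12]\times[T_1,T_2]$, with $0<T_1<T_2$ arbitrary. For $a>0$ let
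\[
 L_af(v)=\tfrac12v^{2\varrho}f''(v)+(a+qv)f'(v),\qquad v>0.
\]
We will see that for $\lambda\ge0$ the equation $L_af=-\lambda f$, $f(0)=1$, has a
unique solution $f_{a,\lambda}\in C^1([0,\infty))\cap C^2((0,\infty))$. The
principal eigenvalue of $-L_a$ is
\[
 \Gamma(a)=\sup\{\lambda\ge0\mid f_{a,\lambda}>0\text{ on }[0,\infty)\}.
\]
By Lemma \ref{V} below, $\Gamma$ is continuous and nondecreasing and maps
$(0,\infty)$ onto itself. For $\zeta\in K$ put
\begin{equation}\label{gamma}
 a(\zeta)=(1+\vartheta 1_{\{j=0\}})\,(\pi/T)^\kappa\sigma_0^{-2q},\qquad
 \gamma=\Gamma(a(\zeta)),\qquad r_\vartheta=\vartheta^{1/j},
\end{equation}
with the convention $x^{1/0}=0$ for $0\le x<1$, and
\[
 \Psi_i(x)=\int_0^1\min\Big\{1,\frac{x^2}{(r+r_\vartheta)^{2i}}\Big\}\,
 r^{\gamma-1}\,dr,\qquad i\in\{j,1\},\ x\ge0.
\]
For large $n$, define $\alpha_n=\alpha_n(\zeta)$ and $\beta_n=\beta_n(\zeta)$ by
$n\Psi_j(\alpha_n)=n\Psi_1(n\beta_n)=1$.

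\begin{remark}\label{scales}
1.) If $r_\vartheta>0$, then $\Psi_i(x)$ is a constant multiple of $x^2$ near $0$.
Hence $(\alpha_n,\beta_n)$ is of order $(n^{-1/2},n^{-3/2})$.

2.) Let $r_\vartheta=0$, that is, $\vartheta=0$ or $j=0$. For $x<1$ we have
$\Psi_i(x)=\gamma^{-1}(x^{1/i})^\gamma+x^2\int_{x^{1/i}}^1r^{\gamma-2i-1}dr$. So
$\alpha_n$ is of order
\[
 n^{-1/2}\ \text{ if }\gamma>2j,\qquad (n\log n)^{-1/2}\ \text{ if }\gamma=2j,
 \qquad n^{-j/\gamma}\ \text{ if }\gamma<2j.
\]
The same holds for $n\beta_n$ with $1$ in place of $j$.
\end{remark}

\begin{thm}[Hellinger affinity]\label{hell}
In the model \eqref{model}, the hypotheses (H1), (H2$'$), (H3) and (S) hold at
every $\zeta\in K$, and $\xi$ is $\P^\zeta$-almost surely strictly positive. The
laws $\P^\zeta$, $\zeta\in K$, are equivalent on each $\cF_n$. There are $c,C>0$
and $n_0$ such that
\[
 c\,n\big[\Psi_j(|\tilde\vartheta-\vartheta|)+\Psi_1(n|\tilde T-T|)\big]
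 \le-\log A_n(\zeta,\tilde\zeta)\le
 C\,n\big[\Psi_j(|\tilde\vartheta-\vartheta|)+\Psi_1(n|\tilde T-T|)\big]
\]
for all $n\ge n_0$, $\zeta\in K$ and
$\tilde\zeta\in[-\frac34,\frac34]\times[T_1,T_2]$. In particular,
$(\alpha_n,\beta_n)$ is a local scale at $\zeta$.
\end{thm}

\begin{thm}[Optimal rates]\label{rates}
Consider the model \eqref{model}.

a) There are $\cF_n$-measurable estimators $(\hat\vartheta_n,\hat T_n)$ with
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\zeta\in K}
 \P^\zeta\Big(|\hat\vartheta_n-\vartheta|>L\alpha_n(\zeta)\ \text{ or }\
 |\hat T_n-T|>L\beta_n(\zeta)\Big)=0.
\]

b) For every $L\ge1$ and $\zeta\in K$ there is a sequence $\zeta_n\to\zeta$ in $K$
with
\[
 \liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \max_{\tilde\zeta\in\{\zeta,\zeta_n\}}
 \P^{\tilde\zeta}\Big(|\hat\vartheta-\tilde\vartheta|\ge L\alpha_n(\tilde\zeta)\Big)>0,
\]
where the infimum is over all $\cF_n$-measurable estimators. The analogous
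statement holds for $T$ and $\beta_n$.
\end{thm}

\begin{thm}[Threshold for LAN]\label{lan}
Consider the model \eqref{model} and $\zeta\in K$.

a) LAN with $\delta_n=\diag(n^{-1/2},n^{-3/2})$ holds if and only if
$r_\vartheta>0$ or $\gamma>2\max\{j,1\}$. In this case score and Fisher information
are given by \eqref{fisher}.

b) If $r_\vartheta=0$ and $\gamma<2\max\{j,1\}$, then LAN fails for every sequence
of matrices $\delta_n\to0$.
\end{thm}

\textbf{Notational Convention:} The letters $c,C$ denote positive constants which
may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. In the model
\eqref{model} these constants are uniform in $\zeta\in K$. In Lemmas \ref{eigen}
and \ref{V} they are uniform for $a$ in compact subsets of $(0,\infty)$. Unless
stated otherwise, expectations refer to $\P^\zeta$.

\medskip
The proofs use the following law of large numbers. Under (H3), the chain of path
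segments of length $T$ is positive Harris recurrent (\cite[Theorem 2.1]{HK2}; this
follows from the conditional Borel--Cantelli lemma and needs no transition
densities). Its ergodic theorem and an integration by parts give, for $l\in\N_0$,
measurable $h$ and $1$-periodic measurable $f$,
\begin{equation}\label{lln}
 \frac{l+1}{n^{l+1}}\int_0^nt^lf(t/T)h(\xi_t)\,dt\to
 \int_0^1f(s)\,\mu P_{0,sT}(h)\,ds\quad\text{almost surely,}
\end{equation}
provided that the right side is finite for $|f|$ and $|h|$.

We also need four lemmas. The first expresses the affinity through the observed
information
\[
 I_n=\int_0^n\frac{(S_{\tilde\vartheta}(t/\tilde T)-S_\vartheta(t/T))^2}
 {\sigma^2(\xi_t)}\,dt
\]
under the reference law alone. Its proof is a familiar use of H\"older's
inequality, cf.\ \cite{Kut}.

\begin{lem}\label{laplace}
Under (H1), (H2$'$) and (S),
\[
 \big(\E\,e^{-3I_n/16}\big)^2\le A_n(\zeta,\tilde\zeta)\le
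 \big(\E\,e^{-3I_n/16}\big)^{1/3}.
\]
Hence, along any sequence of alternatives, $A_n\to1$ if and only if $I_n\to0$ in
probability, and $A_n\to0$ if and only if $I_n\to\infty$ in probability.
\end{lem}

\begin{proof}
Let $M_t=\int_0^t(S_{\tilde\vartheta}(s/\tilde T)-S_\vartheta(s/T))
\sigma^{-1}(\xi_s)\,dW_s$, so that $\langle M\rangle=I$. Up to the time at which
$I$ reaches a given level, Girsanov's theorem and (H1) identify the density process
of $\P^{\tilde\zeta}$ as $Z=e^{M-I/2}$ (\cite[Section III.5]{JS}). Since
$I_n<\infty$ $\P^\zeta$-almost surely, $Z_n$ is the density of the absolutely
continuous part of $\P^{\tilde\zeta}$ on $\cF_n$. Thus $A_n=\E\sqrt{Z_n}$. Now
apply H\"older's inequality to
\[
 \sqrt Z=\big(e^{3M/4-9I/32}\big)^{2/3}\big(e^{-3I/16}\big)^{1/3},\qquad
 e^{-3I/16}=\big(\sqrt Z\big)^{1/2}\big(e^{-M/2-I/8}\big)^{1/2},
\]
and use that exponential local martingales have expectation at most $1$.
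\end{proof}

\begin{lem}\label{eigen}
We have $0<\Gamma(a)<\infty$, and $\Gamma(a)\to0$ as $a\to0$. The function
$f=f_{a,\Gamma(a)}$ is bounded below by a positive constant on each compact
interval, and
\begin{equation}\label{fprop}
 0\le-f'\le Cf,\qquad L_a(vf)\le-\Gamma(a)\,vf+(C-v)f.
\end{equation}
\end{lem}

\begin{proof}
1.) Let $B'(v)=2(a+qv)v^{-2\varrho}$. Since $2\varrho>1$, we have $B(0+)=-\infty$,
so $\pi_v(dz)=e^{B(z)-B(v)}B'(z)\,dz$ is a probability measure on $(0,v)$. The
problem defining $f_{a,\lambda}$ is equivalent to
\begin{equation}\label{volterra}
 f(0)=1,\qquad f'(v)=-\lambda\int_0^v\frac{f(z)}{a+qz}\,\pi_v(dz).
\end{equation}
The $l$-th term of the Picard series is bounded by $(\lambda v/a)^l/l!$. Hence
there is a unique solution, and $f_{a,\lambda}(v)$ and $f_{a,\lambda}'(v)$ are
jointly continuous in $(a,\lambda,v)$. Zeros of $f_{a,\lambda}$ are simple, so they
persist under small changes of $(a,\lambda)$. The set
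$\{(a,\lambda)\mid f_{a,\lambda}>0\}$ is therefore closed.

If $f=f_{a,\lambda}$ is positive, it is nonincreasing, and \eqref{volterra} gives
$-f'(x)\ge\lambda f(v)e^{B(v)-B(x)}/(a+qv)$ for $x\ge v$. Integration over $x$
yields a bound of Muckenhoupt's type (\cite{Muck}),
\[
 \Gamma(a)\le(a+qv)\Big/\int_v^\infty e^{B(v)-B(x)}\,dx\qquad\text{for all }v>0.
\]
So $\Gamma$ is locally bounded, the supremum defining it is attained, and the lower
bound on $f$ follows by compactness. As $a\to0$, we have
$B(x)-B(v)\downarrow2q^2(x^{1/q}-v^{1/q})$. Letting first $a\to0$ and then $v\to0$
shows $\Gamma(0+)=0$.

2.) Up to the first zero of $f_{a,\lambda}$, the function
$y=-f_{a,\lambda}'/(B'f_{a,\lambda})$ is nonnegative and satisfies
\[
 \frac{y'}{B'}=y^2-y+\frac{\lambda}{(a+qv)B'}-\frac{B''}{(B')^2}\,y
 =y^2-y+O\big((1+y)v^{-1/q}\big),\qquad v\to\infty,
\]
locally uniformly in $(a,\lambda)$. Choose $v_0$ such that, for $v\ge v_0$ and
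$\lambda\le\Gamma(a)+1$, we have $y'<0$ whenever $y=3/4$, and $y'\ge B'y^2/4$
whenever $y\ge2$. We claim that for $\lambda=\Gamma(a)$
\begin{equation}\label{ybound}
 3/4\le y\le2\quad\text{on }[v_0,\infty).
\end{equation}
If $y(v)>2$ for some $v\ge v_0$, then $y$ explodes at a finite point because
$B(\infty)=\infty$. This contradicts $f>0$. If $y(v)<3/4$, then for slightly larger
$\lambda$ the solution is still positive on $[0,v]$ and still has $y(v)<3/4$. Then
$y$ stays below $3/4$, so the solution never vanishes. This contradicts the
definition of $\Gamma(a)$.

Since $y\equiv0$ for $\lambda=0$, \eqref{ybound} shows $\Gamma(a)>0$. It also
implies \eqref{fprop}, because $B'$ is bounded on $[v_0,\infty)$ and
$L_a(vf)=-\Gamma(a)vf+(a+qv)(1-2y)f$.
\end{proof}

\begin{lem}\label{V}
Let $\chi$ be a continuous function with $a+\chi\ge c_0>0$, and let
\[
 dV_\tau=(a+\chi(\tau)+qV_\tau)\,d\tau+V_\tau^\varrho\,dW_\tau,\qquad V_0>0.
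\]
Then $V$ stays positive. With constants that may depend on $c_0,C_0,p$, the
following holds.

a) If $\int_0^\tau\chi^-\le C_0$ and $qp\ge\Gamma(a)+2$, then
$\E V_\tau^{-p}\le C(1+\E V_0^{-p})e^{-\Gamma(a)\tau}$.

b) If $\int_0^\tau|\chi|\le C_0$ and $V_0\le C_0$, then
$\P(V_\tau\le C)\ge ce^{-\Gamma(a)\tau}$.

c) $\Gamma$ is continuous and nondecreasing and maps $(0,\infty)$ onto itself.
\end{lem}

\begin{proof}
1.) The generator of $V$, applied to $v^{-p}$, is at most
\begin{equation}\label{lyap}
 v^{-p}\Big(\frac{p(p+1)}2v^{-1/q}-\frac{c_0p}v-qp\Big)
 \le-(qp-1)v^{-p}+C1_{\{v\le C\}}.
\end{equation}
The right side is bounded above, so $V$ does not reach $0$. Take $f$ from Lemma
\ref{eigen} and put $\Phi_0(\tau)=e^{\Gamma(a)\tau}\E f(V_\tau)$. It\^o's formula
and \eqref{fprop} give
\begin{equation}\label{phi0}
 -C\chi^+\Phi_0\le\Phi_0'\le C\chi^-\Phi_0.
\end{equation}
In a), $\Phi_0$ is thus bounded, so $\P(V_t\le C)\le C'e^{-\Gamma(a)t}$ for
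$t\le\tau$. By \eqref{lyap}, localization and Fatou's lemma,
\[
 \E V_\tau^{-p}\le e^{-(qp-1)\tau}\E V_0^{-p}
 +C\int_0^\tau e^{-(qp-1)(\tau-t)}e^{-\Gamma(a)t}\,dt,
\]
which proves a).

2.) In b), \eqref{phi0} gives $\Phi_0\asymp1$. By \eqref{fprop}, the function
$\Phi_1(\tau)=e^{\Gamma(a)\tau}\E[V_\tau f(V_\tau)]$ satisfies
$\Phi_1'\le(C|\chi|-1)\Phi_1+C(1+|\chi|)\Phi_0$, and so it is bounded. As $f\le1$,
\[
 e^{\Gamma(a)\tau}\P(V_\tau\le v)\ge\Phi_0(\tau)-\Phi_1(\tau)/v.
\]
A large $v$ gives b).

3.) Let $V_0=1$ and $\chi\equiv\tilde a-a$. Then \eqref{phi0} bounds
$\P(V_\tau\le C)$ from above, and b), applied with $(\tilde a,0)$ in place of
$(a,\chi)$, bounds it from below. Letting $\tau\to\infty$, we obtain
$\Gamma(\tilde a)\ge\Gamma(a)-C(a-\tilde a)^+$. So $\Gamma$ is nondecreasing and
locally Lipschitz. For fixed $p$ and large $a$ we have
$L_av^{-p}\le-(qp-1)v^{-p}$ for all $v$, and the same comparison gives
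$\Gamma(a)\ge qp-1$. Hence $\Gamma(a)\to\infty$ as $a\to\infty$. Together with
$\Gamma(0+)=0$ this proves c).
\end{proof}

We now turn to the model \eqref{model}. Since $1/2<\varrho<1$, the
Yamada--Watanabe theorem gives (H1), and the comparison theorem gives $\xi\ge0$ for
$\zeta\in K$ (\cite[Propositions 5.2.13 and 5.2.18]{KS}). We cut the path into
blocks centered at the minima of the signal. Block $k\ge1$ is
$Y_s=\xi_{(k+s)T}$, $|s|\le\frac12$, and $\P_x$ denotes its law given
$Y_{-1/2}=x>0$. For bounded measurable $D$ and $z\ge0$ put
\[
 I(D)=T\int_{-1/2}^{1/2}\frac{D(s)^2}{\sigma^2(Y_s)}\,ds,\qquad
 w(z)=\int_z^\infty t^{-2\kappa-2}\min\{1,t^\gamma\}\,dt.
\]
The function $w$ is decreasing and $w(z)\le Cw(2z)$. By Fubini's theorem,
\begin{equation}\label{fubini}
 \int_R^2z^{2\kappa-2i}w(z)\,dz\le C+C\int_R^1t^{\gamma-2i-1}\,dt,\qquad
 i\in\{j,1\},\ 0\le R\le1.
\end{equation}

\begin{lem}\label{block}
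Let $\zeta\in K$ and $x>0$.

a) $Y$ is strictly positive, $\E_xY_{1/2}^{-2}\le C$, and
$\E_x\sigma^{-2}(Y_s)\le C(1+x^{-2})\,w(|s|+r_\vartheta)$.

b) For all $D$ and $r\in[0,1]$,
\[
 \E_x[1\wedge I(D)]\le C(1+x^{-2})\Big(r^\gamma+
 \int_{-1/2}^{1/2}D(s)^2\,w(|s|+r_\vartheta+r)\,ds\Big).
\]

c) For every $x_0$ there are $c,C$ such that $\P_x(Y_s\le C|s|^q)\ge c|s|^\gamma$
whenever $x\le x_0$ and $r_\vartheta/8\le|s|\le\frac12$.

Parts a) and b) also hold for the initial block $k=0$, for which
$s\in[0,\frac12]$ and $x=\xi_0$.
\end{lem}

\begin{proof}
1.) We first remove the linear drift. For $t=sT$ put $u=q(e^{t/q}-1)$ and
$X_u=\sigma_0^{-2q}e^tY_s$. The new time $u$ runs through an interval $[u_-,u_+]$
with $0<-u_-\le u_+$. We have $|u|\asymp|s|$, $du/ds\asymp1$ and $X_u\asymp Y_s$.
With a new Brownian motion $\tilde W$,
\[
 dX_u=g(u)\,du+X_u^\varrho\,d\tilde W_u,\qquad
 g(u)=\sigma_0^{-2q}e^{\kappa t/q}S_\vartheta(t/T)\asymp|u|^\kappa+\vartheta|u|^m.
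\]
Fix $u_0<0$ and put $u=u_0e^{-\tau}$. Because $q\varrho=q-\frac12$, the process
$V_\tau=X_u/|u|^q$ solves the equation of Lemma \ref{V} with $a=a(\zeta)$ and
$\chi=g(u)|u|^{-\kappa}-a$. Here $a+\chi\ge c$ and
\begin{equation}\label{chi}
 -C|u|\le\chi\le C|u|+C\vartheta|u|^{-j}1_{\{j>0\}}.
\end{equation}

2.) We claim that for $p>0$ and $0<u_2-u_1\le2(|u_2|+r_\vartheta)$,
\begin{equation}\label{short}
 \E\big[X_{u_2}^{-p}\mid X_{u_1}\big]\le
 C\Big(X_{u_1}+\int_{u_1}^{u_2}g\Big)^{-p}.
\end{equation}
Put $G(u)=\int_u^{u_2}g$. Then $U=X+G$ is a local martingale with $U\ge X$ and
$U\ge G$. The drift of $U^{-p}$ is
$\frac{p(p+1)}2U^{-p-2}X^{2\varrho}\le\frac{p(p+1)}2G^{-1/q}U^{-p}$. By Fatou's
lemma it suffices to bound $\int_{u_1}^{u_2}G^{-1/q}$. We have both
$G(u)\ge c|u_2|^\kappa(u_2-u)$ and $G(u)\ge c\vartheta(u_2-u)^{m+1}$. The integral
is therefore at most $C((u_2-u_1)/|u_2|)^{\kappa/q}$ and, if $r_\vartheta>0$, also
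at most $C((u_2-u_1)/r_\vartheta)^{j/q}$. One of the two is bounded, which proves
\eqref{short}.

From \eqref{short} we get $\E_xX_u^{-p}\le C$ for $u\in\{u_-/2,u_+\}$, and
$\E_xX_u^{-2\varrho}\le C(1+x^{-2})$ for $u\le u_-/2$. Taking $u_1=0$, we get the
latter bound on the whole initial block and the former at its end. So for the
inequalities in a) and b) it remains to treat $u\ge u_-/2$ in a block $k\ge1$.

3.) Fix $p$ with $qp\ge\gamma+2\kappa+2$ on $K$. Lemma \ref{V} a) with
$u_0=u_-/2$ and \eqref{chi} give
\begin{equation}\label{before}
 \E_xX_{-r}^{-p}\le Cr^{\gamma-qp},\qquad0<r\le|u_-|/2.
\end{equation}
While $X\ge r^q$, the drift of $X^{-p}$ is at most $Cr^{-1}X^{-p}$. We start at
time $-r$ and stop when $X\le r^q$ or at time $r$. By \eqref{before} this yields
\begin{equation}\label{descent}
 \P_x\big(X_u\le r^q\text{ for some }u\ge u_-/2\text{ with }|u|\le r\big)\le
 Cr^\gamma.
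\end{equation}
For $r>|u_-|/2$ this bound is trivial. Letting $r\to0$ shows $X_0>0$. On compact
intervals on which $g>0$, the process cannot reach $0$ from a positive value, by
the argument used for \eqref{lyap}. Hence $X$ is strictly positive, in the initial
block as well.

4.) Let $u\ge u_-/2$ and $d=|u|+r_\vartheta>0$. Combining \eqref{before} with
\eqref{short} for $u_1=-\min\{d,|u_-|/2\}$ gives
$\E_xX_u^{-p}\le Cd^{\gamma-qp}$. We use Markov's inequality for $t<d$ and
\eqref{descent} for $t\ge d$, and obtain
\[
 \P_x(X_u\le t^q)\le C\min\{1,t^\gamma\}\min\{1,(t/d)^{qp-\gamma}\},\qquad t>0.
\]
Since $2\varrho q=2\kappa+1$, it follows that for $r\ge0$
\[
 \E_x(X_u\vee r^q)^{-2\varrho}
 =(2\kappa+1)\int_r^\infty t^{-2\kappa-2}\,\P_x(X_u<t^q)\,dt\le Cw(d+r).
\]
The case $r=0$ completes a). For b), discard the event in \eqref{descent}. On its
complement, $X_u=X_u\vee r^q$ for $|u|\le r$. For $|u|>r$ we use
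$\E_xX_u^{-2\varrho}\le Cw(d)\le Cw(d+r)$. Integration against $D^2$ gives b).

5.) Let $u<0$ and $|u|\ge cr_\vartheta$. Then \eqref{chi} bounds
$\int_0^\tau|\chi|$, and Lemma \ref{V} b) with $u_0=u_-$ gives c). For $u>0$ apply
this at $u_1=-\min\{u,|u_-|\}$. Then use Markov's inequality together with
$\E[X_u\mid X_{u_1}]=X_{u_1}+\int_{u_1}^ug\le X_{u_1}+Cu^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hell}]
1.) \emph{The hypotheses.} The signal is in $C_b^2$. The function
$\partial_\vartheta S_\vartheta$ is even, $S_\vartheta'$ is odd, and neither
vanishes identically, so (S) holds. Positivity, and with it (H2$'$), is contained
in Lemma \ref{block}. The density $Z_n$ in Lemma \ref{laplace} is positive for
every reference point in $K$, so the laws are equivalent.

For (H3), It\^o's formula gives $\E[\xi_T^2\mid\xi_0=x]\le e^{-T}x^2+C$ on $\R$. By
the Foster--Lyapunov criterion (\cite[Chapter 11]{MT}) it suffices to show that
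every interval $[-x_0,x_0]$ is a small set. Start at $-x_0$. As $\sigma$ is smooth
and positive on $(-\infty,0)$, we have $\xi_{T/8}>-\eps$ with positive probability,
for any $\eps>0$. For small $\eps$, the conditional mean of $\xi_{T/4}$ is positive
on this event. Thus $\xi_{T/4}>0$ with positive probability. By comparison and
Markov's inequality there is a compact $J\subset(0,\infty)$ with
$P_{0,T/4}(x,J)\ge c$ for $|x|\le x_0$. The equation is smooth and uniformly
elliptic on compact subsets of $(0,\infty)$. Hence $P_{T/4,T/2}(y,\cdot)$ dominates
a fixed multiple of Lebesgue measure on $[1,2]$ for all $y\in J$, and (H3) follows.

2.) \emph{Growth of $\Psi_i$.} We have $\Psi_i\asymp1$ on $[1,\infty)$. Moreover,
there is $p_0>0$ such that for $L\ge1$
\begin{equation}\label{growth}
 \Psi_i(Lx)\le L^2\Psi_i(x),\qquad\text{and}\qquad
 \Psi_i(Lx)\ge cL^{p_0}\Psi_i(x)\ \text{ if }Lx\le1.
\end{equation}
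Only the second inequality for $i>0$ needs proof. Let $x\le2^{-i}$ and
$r_*=(x^{1/i}-r_\vartheta)^+\le\frac12$. Then $x\Psi_i'(x)$ is twice the
contribution of $[r_*,1]$ to $\Psi_i(x)$. The contribution of $[r_*,2r_*]$ is at
least $4^{-i}(2^\gamma-1)$ times that of $[0,r_*]$. Hence
$x\Psi_i'(x)\ge p_0\Psi_i(x)$. The range $2^{-i}\le x\le1$ only affects $c$. By
\eqref{growth}, the asserted bounds on $A_n$ imply that $(\alpha_n,\beta_n)$ is a
local scale (enlarge $[T_1,T_2]$ if $T$ is an endpoint).

3.) \emph{From blocks to the whole path.} Let $N\asymp n$ be the index of the last
complete block in $[0,n]$. Put $\delta=|\tilde\vartheta-\vartheta|$ and
$\omega=T/\tilde T-1$, so that $|\omega|\asymp|\tilde T-T|$. In block $k$ the
difference of the signals is
\begin{equation}\label{Dk}
 D_k(s)=(\tilde\vartheta-\vartheta)|\sin\pi\tilde s|^m
 +\big[S_\vartheta(\tilde s)-S_\vartheta(s)\big],\qquad\tilde s=s+(k+s)\omega.
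\end{equation}
We show that there are constants $\eps_*>0$ and $x_0$ with the following two
properties.
\begin{itemize}
\item[(i)] If $\eps\le\eps_*$ and $\E_x[1\wedge I(D_k)]\le\eps(1+x^{-2})$ for all
 $x>0$ and $0\le k\le N+1$, then $\E\,e^{-I_n}\ge e^{-Cn\eps}$.
\item[(ii)] If $0\le c_k\le1-e^{-T/2}$ and $\E_xe^{-3I(D_k)/16}\le1-c_k$ for all
 $x\le x_0$ and $1\le k\le N$, then
 $\E\,e^{-3I_n/16}\le\exp(-\frac12\sum_kc_k)$.
\end{itemize}
The special form \eqref{Dk} plays no role here. For (i) let
$h(x)=(1-2\eps x^{-2})^+$. By Lemma \ref{block} a), for small $\eps$,
\[
 \E_x\big[e^{-I(D_k)}h(Y_{1/2})\big]\ge\big(1-C\eps-\eps x^{-2}\big)^+
 \ge(1-C\eps)h(x).
\]
The Markov property gives $\E\,e^{-I_n}\ge(1-C\eps)^{N+2}h(\xi_0)$, and (i)
follows.

For (ii) put $\lambda_{N+1}=0$ and
$\lambda_k=e^{-T/2}\lambda_{k+1}+e^{T/2}c_k/x_0$. Since
$\E_xY_{1/2}\le e^{-T}x+C$, we have for all $x>0$
\begin{align*}
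 \E_x\big[e^{-3I(D_k)/16}(1+\lambda_{k+1}Y_{1/2})\big]
 &\le1-c_k+c_kx/x_0+\lambda_{k+1}(e^{-T}x+C)\\
 &\le(1-c_k+C\lambda_{k+1})(1+\lambda_kx).
\end{align*}
Iteration yields $\E\,e^{-3I_n/16}\le\exp(-\sum_kc_k+C\sum_k\lambda_k)$. Also
$\sum_k\lambda_k\le Cx_0^{-1}\sum_kc_k$. Neither constant depends on $x_0$, so a
large $x_0$ gives (ii). We fix this $x_0$.

4.) \emph{Close parameters, upper bound.} Suppose that
$\delta+n|\tilde T-T|\le\eps_0$, with $\eps_0$ a small constant. For block $k$ put
$\varphi=(k\vee1)|\omega|$ and
\[
 \psi_k=\Psi_j(\delta)+\Psi_1(\varphi),\qquad
 R=\max\{r_\vartheta/24,\,\delta^{1/j},\,\varphi\},\qquad
 H(r)=\delta^2r^{-2j}+\varphi^2r^{-2}.
\]
We may assume $R\le1/24$. If $R>r_\vartheta/24$, then $H(R)\ge1$. The sum of the
two minima in the definition of $\psi_k$ is thus at most $CH(R)$ on $(0,R]$ in
either case, and it is comparable to $H(r)$ on $[R,1]$. Since $H(r)\asymp H(2r)$,
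\begin{equation}\label{psik}
 \psi_k\asymp\int_R^1H(r)r^{\gamma-1}dr\asymp\int_{3R}^{1/4}H(r)r^{\gamma-1}dr,
 \qquad\text{and}\quad R^\gamma\le C\psi_k\ \text{ if }R>r_\vartheta/24.
\end{equation}
From $|\tilde s-s|\le2R$ and $|S_\vartheta'(z)|\le C(|z|+r_\vartheta)^{\kappa-1}$
we get
\[
 D_k(s)^2\le C(|s|+R)^{2\kappa}H(|s|+R).
\]
Apply Lemma \ref{block} b) with $r=R$ if $R>r_\vartheta/24$, and with $r=0$
otherwise. In both cases $r_\vartheta+r\ge R$, so \eqref{fubini} and \eqref{psik}
give $\E_x[1\wedge I(D_k)]\le C(1+x^{-2})\psi_k$. By \eqref{growth},
\[
 \max_{k\le N+1}\psi_k\le C\big[\Psi_j(\delta)+\Psi_1(n|\tilde T-T|)\big]
 \le C\eps_0^{p_0}.
\]
Hence (i) and Lemma \ref{laplace} give the upper bound for $-\log A_n$.

5.) \emph{Close parameters, lower bound.} Let $k\ge1$ and $3R\le|s|\le\frac14$.
Then $\tilde s-s$ has the sign of $\omega$, and
$\varphi/2\le|\tilde s-s|\le|s|/2$. The second term in \eqref{Dk} therefore has the
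sign of $s\omega$ and modulus at least $c\varphi|s|^{\kappa-1}$. The first term has
constant sign and modulus at least $c\delta|s|^m$. On one side of $s=0$ the two
terms cannot cancel, and there $D_k(s)^2\ge c|s|^{2\kappa}H(|s|)$. With the sign
$\pm$ chosen accordingly and $C$ as in Lemma \ref{block} c),
\[
 I(D_k)\ge cQ,\qquad Q=\int_{3R}^{1/4}H(r)\,1_{\{Y_{\pm r}\le Cr^q\}}\,\frac{dr}r.
\]
If $j=0$, we replace $\delta^2$ by $\delta^2r$ in this integral. In all cases $Q$
is then bounded by a constant, by the choice of $R$. Lemma \ref{block} c) and
\eqref{psik} give
\[
 \E_x[1\wedge I(D_k)]\ge c\,\E_xQ\ge c\psi_k,\qquad x\le x_0.
\]
So (ii) applies with $c_k=c\psi_k$. For $k\ge N/2$ we have
$\psi_k\asymp\Psi_j(\delta)+\Psi_1(n|\tilde T-T|)$, and Lemma \ref{laplace} gives
the lower bound.

6.) \emph{Distant parameters.} Let $\delta+n|\tilde T-T|>\eps_0$. We have to show
$-\log A_n\asymp n$. Choose first $r$ and then $\eps$ small in Lemma \ref{block}
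b), applied to $\sqrt\eps D_k$. Then (i) gives $\E\,e^{-\eps I_n}\ge e^{-Cn}$.
Jensen's inequality and Lemma \ref{laplace} yield $-\log A_n\le Cn$.

For the converse, note that $\P_x(Y_s\le C)\ge\frac12$ for $x\le x_0$. As in 5.),
this implies $\E_x[1\wedge I(D_k)]\ge c\int D_k^2$. By (ii) it suffices to show
$\int D_k^2\ge c$ for at least half of the indices $1\le k\le N$.

Suppose that $S_{\tilde\vartheta}(z+(1+\omega)s)=S_\vartheta(s)$ for some $z$ and
all $|s|\le\frac12$. Then $S_{\tilde\vartheta}$ has a nonnegative local minimum at
$z$. This excludes the case $\tilde\vartheta<0<j$, in which all local minima are
negative. In the remaining cases both signals have critical set $\frac12\Z$ and
their minima on $\Z$. Hence $z\in\Z$, $\omega=0$ and $\tilde\vartheta=\vartheta$.
By compactness, for each $\eps_1>0$,
\[
 \int D_k^2\ge c(\eps_1)>0\quad\text{whenever}\quad
 \delta+|\omega|+\dist(k\omega,\Z)\ge\eps_1.
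\]
It remains to consider $\delta+|\omega|<\eps_1\le\eps_0/2$. Then
$N|\omega|\ge c\eps_0$, and the number of $k\le N$ with
$\dist(k\omega,\Z)<\eps_1$ is at most $(N|\omega|+2)\cdot3\eps_1/|\omega|$. For
small $\eps_1$ this is less than $N/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
1.) We follow the treatment of Bayes estimators in \cite[Section I.5]{IK}, using
the square root of the likelihood as in \cite{WH}. Let $p_n(\tilde\zeta)$,
$\tilde\zeta\in K$, be jointly measurable densities on $\cF_n$ with respect to one
of these laws. Let $\Pi_n$ be the probability measure on $K$ with Lebesgue density
proportional to $\sqrt{p_n}$, and let $\hat\vartheta_n,\hat T_n$ be the medians of
its marginals.

Fix $\zeta\in K$. Put $Z_n=p_n(\cdot)/p_n(\zeta)$ and
\[
 K_L=\{\tilde\zeta\in K\mid|\tilde\vartheta-\vartheta|\le L\alpha_n,\
 |\tilde T-T|\le L\beta_n\}.
\]
By \eqref{growth}, $\alpha_n$ and $n\beta_n$ lie between $cn^{-1/p_0}$ and
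$Cn^{-1/2}$. Let $\eps<1$. For large $n$, the area of $K_\eps$ is at least
$\eps^2\alpha_n\beta_n$. On $K_\eps$, Theorem \ref{hell} gives
$\E|\sqrt{Z_n}-1|\le(2-2A_n)^{1/2}\le C\eps^{p_0/2}$. Hence
\[
 \P^\zeta\Big(\int_{K_\eps}\sqrt{Z_n}<\tfrac12\eps^2\alpha_n\beta_n\Big)
 \le C\eps^{p_0/2}.
\]
Treating $n|\tilde T-T|\le1$ and $n|\tilde T-T|>1$ separately, we also get for
$L\ge1$
\[
 \E\int_{K\setminus K_L}\sqrt{Z_n}=\int_{K\setminus K_L}A_n
 \le\alpha_n\beta_n\int_{\{h\in\R^2\,\mid\,|h|>L\}}e^{-c|h|^{p_0}}dh+Ce^{-cn}.
\]
Consequently, uniformly in $\zeta$,
\[
 \P^\zeta\big(\Pi_n(K_L)\le\tfrac12\big)\le C\eps^{p_0/2}
 +2\eps^{-2}\Big(\int_{|h|>L}e^{-c|h|^{p_0}}dh+o(1)\Big).
\]
If $\Pi_n(K_L)>\frac12$, the estimator lies in $K_L$. Letting $n\to\infty$,
$L\to\infty$ and $\eps\to0$, in this order, proves a).

2.) Take $\zeta_n=(\vartheta\pm L'\alpha_n(\zeta),T)\in K$ with $L'\ge2L$. Then
$c(L')^{p_0}\le-\log A_n\le C(L')^2$ for large $n$. Theorem \ref{hell} with
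reference point $\zeta_n$ also gives
$-\log A_n\le C\max\{1,|\vartheta_n-\vartheta|^2/\alpha_n(\zeta_n)^2\}$. For large
$L'$, the distance $|\vartheta_n-\vartheta|$ is therefore at least $2L$ times each
of $\alpha_n(\zeta)$ and $\alpha_n(\zeta_n)$. For any estimator, the two error
probabilities then sum to at least
$\int d\P^\zeta\wedge d\P^{\zeta_n}\ge A_n^2/2$, which is bounded away from zero.
The proof for $T$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lan}]
1.) Let $r_\vartheta>0$ or $\gamma>2\max\{j,1\}$. The stationary law of $Y_{-1/2}$
is carried by $(0,\infty)$, and by Lemma \ref{block} a) it has a finite moment of
order $-2$. So the density of $\nu$ at the phase $s\in[-\frac12,\frac12]$ is at
most $Cw(|s|+r_\vartheta)$. By \eqref{fubini}, the matrix $F$ in \eqref{fisher} is
finite, and by (S) it is positive definite. By \eqref{lln} the bracket of
$\Delta_n$ converges to $F$, and the martingale central limit theorem gives
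$\Delta_n\to\cN(0,F)$.

Let $\tilde\zeta=\zeta+\delta_nh_n$, and let $\ell_k$ be the linearization of $D_k$
in $\tilde\zeta-\zeta$. As in \cite{Hol}, the expansion follows from Lenglart's
inequality and the Cauchy--Schwarz inequality once we know that
$U_n=\sum_{k\le N+1}I(D_k-\ell_k)\to0$ in probability. Here the $k$-th term is
evaluated on block $k$. Taylor's formula gives $|D_k-\ell_k|\le C/n$. If
$r_\vartheta>0$, Lemma \ref{block} with $r=0$ yields
$\E[1\wedge U_n]\le Cw(r_\vartheta)/n$. If $r_\vartheta=0$, take $r=n^{-1/2}$ and
note that
\[
 |D_k(s)|+|\ell_k(s)|\le Cn^{-1/2}\big[(|s|+r)^m+(|s|+r)^{\kappa-1}\big].
\]
We use this bound for $|s|\le\eps$ and the Taylor bound elsewhere. For $r<\eps$,
Lemma \ref{block} gives
\[
 \E[1\wedge U_n]\le C\Big(n^{1-\gamma/2}
 +\int_0^{2\eps}(z^{2m}+z^{2\kappa-2})w(z)\,dz+\frac{w(\eps)}n\Big).
\]
The integral is finite by \eqref{fubini}. Now let $n\to\infty$ and then
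$\eps\to0$.

2.) Suppose that $r_\vartheta=0$ and that LAN holds with some $\delta_n$. Square
roots of likelihood ratios are bounded in $L^2$, so
\begin{equation}\label{gauss}
 -\log A_n(\zeta,\zeta+\delta_nh)\to h^\top Fh/8,\qquad h\in\R^2.
\end{equation}
By Theorem \ref{hell}, the two rows of $\delta_n$ are $O(\alpha_n)$ and
$O(\beta_n)$, respectively. If $\gamma\le2\max\{j,1\}$, Remark \ref{scales} shows
that $\diag(n^{-1/2},n^{-3/2})$ violates this. That completes a).

Along a subsequence, the two rows divided by $\alpha_n$ and $\beta_n$ converge to
vectors $u$ and $v$. By Remark \ref{scales}, $\Psi_j$ and $\Psi_1$ are regularly
varying at $0$, with indices $p_1=\min\{2,\gamma/j\}$ and $p_2=\min\{2,\gamma\}$.
Theorem \ref{hell} and \eqref{gauss} imply
\[
 |u^\top h|^{p_1}+|v^\top h|^{p_2}\asymp|h|^2\qquad\text{on }\R^2.
\]
Restricting $h$ to a line orthogonal to $v$ gives $p_1=2$. In the same way $p_2=2$.
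Thus $\gamma\ge2\max\{j,1\}$, which proves b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
1.) Suppose that $\alpha<\alpha'<1/2$ and take
$\zeta_n=(\vartheta+n^{-\alpha'},T)$. By the definition of a local scale and Lemma
\ref{laplace}, $I_n\to0$ in probability. On the other hand, the difference of the
signals is $n^{-\alpha'}(\partial_\vartheta S_\vartheta(t/T)+o(1))$, uniformly in
$t$. So \eqref{lln} with $h=1\wedge\sigma^{-2}$ gives $I_n\ge cn^{1-2\alpha'}$
eventually, a contradiction.

Similarly, suppose that $\max\{1,\beta\}<\beta'<3/2$ and take
$\zeta_n=(\vartheta,T+n^{-\beta'})$. On $[0,n]$, the difference of the signals is
$-n^{-\beta'}tT^{-2}S_\vartheta'(t/T)+o(n^{1-\beta'})$. Now \eqref{lln} gives
$I_n\ge cn^{3-2\beta'}$ eventually, again a contradiction.

2.) If $S_\vartheta'$ and $S_\vartheta''$ have no common zero, then consideration
of the first and second central differences shows that for small $\varphi$,
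uniformly in $s$,
\begin{equation}\label{morse}
 |S_\vartheta(s+\varphi)-S_\vartheta(s)|+|S_\vartheta(s-\varphi)-S_\vartheta(s)|
 \ge c\varphi^2.
\end{equation}
Fix $\eps>0$, $\alpha<\alpha'<(1+\eps)\alpha$ and $\beta'>\beta$. Put
$n'=\lceil n^{1+\eps}\rceil$ and $Q_n=\int_n^{n'}\sigma^{-2}(\xi_t)\,dt$. The
alternative $(\vartheta+n^{-\alpha'},T)$ lies below the local scale at time $n$ and
above it at time $n'$. So $I_n\to0$ and $I_{n'}\to\infty$ for this alternative, and
therefore $n^{-2\alpha'}Q_n\to\infty$ in probability.

With $\omega=(n')^{-\beta'}$, both alternatives $(\vartheta,T/(1\pm\omega))$ lie
below the local scale at time $n'$. By \eqref{morse} this forces
$(n\omega)^4Q_n\to0$ in probability. Hence $(n\omega)^4n^{2\alpha'}\to0$, that is,
$(1+\eps)\beta'>1+\alpha'/2$. Letting $\eps\to0$ and $\beta'\to\beta$ proves a).

3.) For b), put $\gamma=1/(\beta-1)$ if $\beta>3/2$, and $\gamma=3$ if
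$\beta=3/2$. Put $j=\alpha\gamma$ if $\alpha>1/2$, and $j=0$ if $\alpha=1/2$. Take
the model \eqref{model} with $m=2$ and $\kappa=2+j$ at $\zeta=(0,1)$. By Lemma
\ref{V} c), we can choose $\sigma_0$ such that \eqref{gamma} yields the prescribed
$\gamma$. Theorem \ref{hell} and Remark \ref{scales} then give the local scale
$(n^{-\alpha},n^{-\beta})$. For the last assertion take $\kappa=2$, $m=0$ and
$\gamma=2/\alpha$ instead.
\end{proof}

\begin{remark}
1.) In \cite[Remark 2.6]{Hol}, (H2) is singled out as essential for the remainder
estimate, because the law of large numbers does not cover integrands with two
different periodicities. In our models, Lemma \ref{block} b) takes its place. Even
finiteness of $\nu$, which is assumed in \cite{HK1}, is not necessary for LAN.
Indeed, let $r_\vartheta=0$ and $2\max\{j,1\}<\gamma\le2\kappa$. Then LAN holds,
while by Lemma \ref{block} c) the density of $\nu$ is at least
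$c|s|^{\gamma-2\kappa-1}$ and is not integrable.

2.) Passing to logarithmic time in order to express a power law through an
eigenvalue is a classical device, see \cite{Bre}. Parameter dependent exponents are
also known for null recurrent diffusions (\cite{HK0}), where the rates are slower
than $n^{-1/2}$.

3.) In the cases without LAN we determine the rates only up to constant factors,
and we do not identify a limit experiment. For signals with non-degenerate critical
points we show that the bound $\beta\ge1+\alpha/2$ is attained, but we do not claim
that every pair above it occurs.
\end{remark}

\begin{example}
The choice $\kappa=2$, $m=0$ is the sinusoid with unknown level from the
introduction. Here $\varrho=5/6$ and $\gamma=\Gamma(\pi^2T^{-2}\sigma_0^{-6})$. For
$0<\vartheta\le\frac12$ we have LAN exactly as in \cite{Hol}. At $\vartheta=0$ the
local scale has the following order:
\[
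\begin{array}{c|ccccc}
 &\gamma>4&\gamma=4&2<\gamma<4&\gamma=2&\gamma<2\\ \hline
 \alpha_n&n^{-1/2}&(n\log n)^{-1/2}&n^{-2/\gamma}&n^{-1}&n^{-2/\gamma}\\
 \beta_n&n^{-3/2}&n^{-3/2}&n^{-3/2}&n^{-3/2}(\log n)^{-1/2}&n^{-1-1/\gamma}
\end{array}
\]
As $\sigma_0$ grows, we move through this table from left to right. Apart from the
logarithm at $\gamma=2$, the exponents trace out the whole curve
$\beta=\max\{3/2,1+\alpha/2\}$, $\alpha\ge1/2$. By Theorem \ref{range} a), no other
choice of $b$ and $\sigma$ satisfying our hypotheses gives a pair below this curve
for the same signal.
\end{example}

\begin{example}
The failure of LAN need not be confined to one value of $\vartheta$. For
$\kappa=m=2$, the signal $(1+\vartheta)\sin^2(\pi t/T)$ has unknown amplitude, and
$\gamma=\Gamma((1+\vartheta)\pi^2T^{-2}\sigma_0^{-6})$. For large $\sigma_0$ we
have $\gamma<2$ on all of $K$, so LAN holds at no point of $K$, whatever the
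normalization. The optimal rates are $n^{-1/2}$ for the amplitude and
$n^{-1-1/\gamma}$ for the periodicity. The estimator of Theorem \ref{rates} attains
both without knowing $\gamma$. For $\gamma<1$, this analytic signal reveals its
periodicity faster than the rate $n^{-2}$ found for discontinuous signals in
\cite{HK3}.
\end{example}

\end{document}
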